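# Correlation on belief and the distance to Nash equilibrium in repeated games

Claude

*Autonomous unpublished manuscript*

**Abstract** Bayesian players may never learn Nash equilibrium if they think that their opponents correlate, even when their beliefs contain a grain of truth. This paper determines the worst-case size of the failure, up to universal constants, for discounted repetitions of finite games with perfect monitoring. Suppose a player best responds to a prior $\pi$ that gives weight $\alpha>0$ to the truth, and let $\Psi$ be the supremum of $1-\sum_w\nu(w)^{2-\delta}$ over probability measures $\nu\le\pi/\alpha$. His gain from deviating from limit play, when deviations are minmaxed, is in expectation at most $4\delta\Psi$ times his payoff range, whatever the numbers of players and actions. For all prior weights and every discount factor $\delta$, some belief with those weights attains a constant fraction of this bound in the game of Kim (2007). For each fixed game, we also find an asymptotically exact formula, as $\delta\to1$, for the lowest payoff that a belief with given weights can enforce.

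**Keywords** Repeated game, Bayesian learning, grain of truth, correlation on belief, Tsallis entropy, common information.

**JEL Classification** C72, C73, D83

## 1 Introduction

Nash equilibrium requires correct forecasts, and Bayesian learning is one account of where they come from. Kalai and Lehrer (1993, hereafter KL) showed that players who best respond to beliefs containing a grain of truth eventually play like an arbitrarily good approximate Nash equilibrium. Their theorem requires each player to regard his opponents as independent. Kim (2007) showed that this requirement matters. In his example, one player thinks that the other two share $T$ secret bits, which they will use against him if he experiments. He never experiments, and he stays below his minmax payoff forever.

The secret in that example is finite, and the punishment uses it up. This suggests a quantitative question: given the weights in a player's prior, how far from equilibrium can his belief keep him? The opponents might stretch a short secret by revealing it slowly. Many opponents might do more harm than two. And a large grain of truth might or might not be a protection.

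This paper answers the question for finite stage games with perfect monitoring. Put

$$\Phi(\nu)=1-\sum_w\nu(w)^{2-\delta},\qquad \Psi(\pi,\alpha)=\sup\{\Phi(\nu):\alpha\nu\le\pi\},$$

where the sum runs over atoms and $\nu$ is a probability measure. Up to normalization, $\Phi$ is the entropy of Tsallis (1988), of order $2-\delta$. Suppose that a player best responds to a prior $\pi$ giving weight $\alpha$ to the true profile of his opponents, and consider the limit points of continuation play. *The worst-case expected gain from deviating from such a limit, in units of the payoff range, lies between $\delta\Psi/800$ and $4\delta\Psi$.* The upper bound holds in every game. The lower bound is attained in Kim's game, for all weights and all $\delta$, by a suitable assignment of strategies to states.

In particular, a belief with $N$ states leaves a gain of at most $4\ln N$ periods' worth of payoff, however many opponents there are. The size of the grain does not determine the answer. With a grain of $2^{-k}$ and patient players, $\Psi$ is of order $(1-\delta)k$ for a uniform prior, but of order $(1-\delta)\ln(k+1)$ for a geometric one.

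For a fixed game we go beyond orders of magnitude. As $\delta\to1$, the lowest payoff enforceable by a belief with given weights has an exact formula, uniformly over all priors. The formula gives a folk theorem whose individually rational levels run from the independent to the correlated minmax. We evaluate it in closed form in Kim's game.

Fudenberg and Levine (1993) identified correlated beliefs off the path as a source of non-Nash outcomes, and Nyarko (1994) proved convergence of learning to correlated equilibrium. The usual way to bound the effect of a hidden state combines the chain rule for entropy with Pinsker's inequality, as in Gossner (2011). Here that method bounds the shortfall below the minmax by a multiple of $\sqrt{(1-\delta)H(\pi)}$. This is not the right order, and it is empty when the entropy is infinite. We use instead an inequality showing that the *correlation* in a forecast is of second order in the forecast's *error*, with a constant independent of the number of opponents. Its proof borrows a stationarity argument from Harrow and Montanaro (2013).

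Gossner and Tomala (2007) study secret correlation generated by imperfect monitoring. The closest precedent for our exact formula is Cuff (2013, Lemma III.1). He finds the long-run average value for a team of two that shares secret bits at a fixed rate, in terms of the common information of Wyner (1975). Section 5 uses his two tools, the chain rule and soft covering. What it adds is arbitrary priors, discounting, and uniformity in the prior.

Section 2 sets up the model. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 treats patient players, and Section 6 concludes.

## 2 The model and the merging result

A finite $n$-person game is played in periods $0,1,2,\dots$ with perfect monitoring and discount factor $\delta\in(0,1)$. Throughout, $\epsilon:=1-\delta$.

| Notation | Meaning |
|---|---|
| $S=\prod_iS_i$ | Action profiles |
| $x_i,\ \omega_i$ | Stage payoff of player $i$, and its range $\max x_i-\min x_i$ |
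| $h(t)$ | First $t$ action profiles of the play path $h$ |
| $f=(f_i)$, $f_{h(t)}$ | Behavior strategy profile, and its continuation after $h(t)$ |
| $m(f)$, $u_i(f)$ | Law of play, and the payoff $\epsilon\,E\sum_t\delta^tx_i(s_t)$ |
| $b_i(p)$ | Best-reply payoff $\max_{s_i}x_i(s_i,p)$ against $p\in\Delta(S_{-i})$ |
| $v_i,\ v_i^c$ | Minimum of $b_i$ over product distributions, and over all distributions |
| $\lVert p-q\rVert$, $D(q\Vert p)$ | Total variation distance (half the $\ell_1$ distance), and relative entropy in nats |

Strategies carry the compact topology of pointwise convergence, in which $u_i$ is continuous. Note that $|b_i(p)-b_i(q)|\le\omega_i\|p-q\|$.

A *belief* of player $i$ consists of a standard Borel state space $W$, a prior $\pi$ on $W$, and a measurable assignment of a profile $f^w_{-i}$ to each state. Given the state, the opponents randomize independently. Kim's beliefs are the case in which the states are the profiles themselves. We write $\pi(w)$ for the mass of $\{w\}$, and $m(f_i,\pi)=\int m(f_i,f^w_{-i})\,d\pi$. The belief has a *grain of truth* $\alpha$ if the actual profile is $f^{w^*}_{-i}$ for a state with $\pi(w^*)=\alpha>0$.

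At a history where the posterior is $\nu$ and state $w$ prescribes the product distribution $q_w$, the *forecast* is $p=\int q_w\,d\nu$. If the opponents then play $s$, the next posterior $\nu'$ has density $q_w(s)/p(s)$ with respect to $\nu$. The *myopic rule* plays a pure best reply to each forecast. It is optimal when the opponents ignore the player's actions.

DEFINITION 1. *Given $f$, let $\hat f$ agree with $f$ until some player takes an action to which $f$ gives probability zero. From then on, the others play a stage minmax profile against him (against the lowest-indexed such player, if there are several). The* Nash gap *of player $i$ is*
$$\Gamma_i(f):=\max_{f_i'}u_i(f_i',\hat f_{-i})-u_i(f).$$

Thus $\hat f$ is a $\max_i\Gamma_i(f)$-Nash equilibrium with the same law of play as $f$. A player can secure $v_i$ against any profile, so no other profile with that law gives him a smaller gain. For the same reason, $\Gamma_i(f)\ge v_i-u_i(f)$.

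DEFINITION 2. *For probability measures $\nu,\pi$ on $W$ and $\alpha\in(0,1]$, let*
$$\Phi(\nu):=1-\sum_w\nu(w)^{1+\epsilon},\qquad\Psi(\pi,\alpha):=\sup\{\Phi(\nu):\alpha\nu\le\pi\}.$$

The function $\Phi$ is concave and takes values in $[0,1]$. If $\nu$ is purely atomic with Shannon entropy $H(\nu)$, Jensen's inequality gives $\Phi(\nu)\le1-e^{-\epsilon H(\nu)}$. Bayes' rule gives

$$E\,\Phi(\nu')=1-\sum_w\nu(w)^{1+\epsilon}\sum_sq_w(s)\left(\frac{q_w(s)}{p(s)}\right)^{\epsilon}.\tag{1}$$

We use the merging theorem on which KL's result rests.

THEOREM 1. (Blackwell and Dubins, 1962) *If $Q$ and $P$ are probability measures on play paths and $Q\ll P$, then $\|Q(\cdot\mid h(t))-P(\cdot\mid h(t))\|\to0$ for $Q$-almost every $h$.*

## 3 The size of the failure: Kim's example

In Kim's game, players 1 and 2 have constant payoffs. The payoffs of player 3 are as follows.

| | $(L_1,L_2)$ | $(L_1,R_2)$ or $(R_1,L_2)$ | $(R_1,R_2)$ |
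|---|---|---|---|
| $L_3$ | 4 | 0 | −4 |
| $M_3$ | −4 | 0 | 4 |
| $R_3$ | 0 | 3 | 0 |
| $A$ | 0 | 1 | 0 |

Let $X_j=1$ if player $j$ plays $L_j$, and $X_j=-1$ otherwise. With $\mu=E_p(X_1+X_2)/2$,

$$b_3(p)=\max\left\{4|\mu|,\ \tfrac32(1-E_pX_1X_2)\right\}.\tag{2}$$

Independence implies $E_pX_1X_2\le\mu^2$. Hence $v_3=4/3$, attained when both means equal $1/3$. (Kim reports $1.5$. The correction does not affect his conclusion.)

Kim's punishment reveals one bit per period, which suits a uniform prior. For a general prior we let the opponents reveal the state gradually.

LEMMA 1. *For every $\delta$ and every prior $\nu$, there are strategies $(f^w_1,f^w_2)_{w\in W}$ against which player 3 gets at most $4/3-\Phi(\nu)/34$.*

PROOF: We define the strategies recursively, as functions of the past actions of players 1 and 2. Consider a history with posterior $\nu$.

Form a random set by including each atom independently with probability $1/2$, together with a fixed half of the nonatomic part. Its mass $\beta$ satisfies
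$$E[\beta(1-\beta)]=\tfrac14\Big(1-\sum_w\nu(w)^2\Big)\ge\tfrac14\Phi(\nu).$$
Fix a set $B$ whose mass $\beta$ satisfies $\beta(1-\beta)\ge\Phi(\nu)/4$. Put $\gamma=\beta(1-\beta)/4\le1/16$ and $\mu=1/3-\gamma/4$. In state $w$, let $X_1$ and $X_2$ be independent, each with mean $\mu+\frac12(\mathbf 1_B(w)-\beta)$.

Under the forecast $p$, both actions have mean $\mu$ and their covariance is $\gamma$. Since $\mu^2\ge1/9-\gamma/6$, equation (2) gives
$$b_3(p)=4/3-\gamma.$$
The four probabilities under $p$ are $((1\pm\mu)^2+\gamma)/4$ and, twice, $(1-\mu^2-\gamma)/4$. Each is at least $1/9$.

Let $q^1$ and $q^0$ be the distributions used on and off $B$. Their marginals differ by $1/4$, so $\|q^1-q^0\|\le1/2$ and $\sum_s(q^1(s)-q^0(s))^2\le1/2$. Therefore
$$\int\sum_s\frac{(q_w(s)-p(s))^2}{p(s)}\,d\nu=\beta(1-\beta)\sum_s\frac{(q^1(s)-q^0(s))^2}{p(s)}\le18\gamma.$$
Inserting $y^\epsilon\le1+\epsilon(y-1)$ in (1), we obtain $\Phi(\nu)-E\Phi(\nu')\le18\epsilon\gamma$. Also $\Phi(\nu)\le16\gamma$. Thus
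$$\Phi(\nu)-\delta E\Phi(\nu')=\epsilon\Phi(\nu)+\delta\big(\Phi(\nu)-E\Phi(\nu')\big)\le34\epsilon\gamma.$$
Taking expectations and summing with weights $\delta^t$ shows that the prior satisfies $\Phi(\nu)\le34\epsilon\sum_t\delta^tE\gamma_t$. The myopic rule is optimal, and it yields $4/3-\epsilon\sum_t\delta^tE\gamma_t$. ▮

THEOREM 2. *In Kim's game, fix any $\delta$, any prior $\pi$, and any state $w^*$ with $\pi(w^*)=\alpha>0$. There are a belief of player 3 with prior $\pi$ and a profile $f$ such that $f_{-3}=f^{w^*}_{-3}$, $f_3$ is a best response to the belief, and with probability one*
$$u_3(f_{h(t)})\le v_3-\frac{\delta\,\Psi(\pi,\alpha)}{100}\quad\text{for all }t\ge1.$$
*Hence almost surely every limit point $\bar f$ of $f_{h(t)}$ has $\Gamma_3(\bar f)\ge\delta\Psi(\pi,\alpha)/100$.*

PROOF: Choose $\nu$ with $\alpha\nu\le\pi$ and $\Phi(\nu)\ge0.85\,\Psi(\pi,\alpha)$. Let $\ell=\alpha\,d\nu/d\pi\le1$, and reset $\ell(w^*)=1$. In period 0, player 1 plays $L_1$ with probability $\ell(w)$, and player 2 plays $L_2$. The action of player 3 in this period is ignored.

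In the true state, $(L_1,L_2)$ occurs surely. The posterior is then
$$\nu^+=\frac{\nu+(1-\nu(w^*))\,[w^*]}{2-\nu(w^*)},$$
where $[w^*]$ is the point mass at $w^*$. By concavity, $\Phi(\nu^+)\ge\Phi(\nu)/2$. After any other opening, specify the strategies of players 1 and 2 arbitrarily, and let player 3 best respond.

Put $\theta=\delta\Phi(\nu^+)/170$. After the opening $(L_1,L_2)$, in every state, players 1 and 2 randomize independently with mean $1/3-\theta$ as long as player 3 plays $L_3$. This play reveals nothing about the state. Once he plays anything else, they switch to the strategies of Lemma 1 for $\nu^+$.

Playing $L_3$ forever yields $4/3-4\theta$. By (2), no action yields more than $4/3+\theta$ in the current period. So a first departure from $L_3$ yields at most
$$\epsilon\left(\tfrac43+\theta\right)+\delta\left(\tfrac43-\frac{\Phi(\nu^+)}{34}\right)=\tfrac43+\epsilon\theta-5\theta\le\tfrac43-4\theta.$$
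Hence it is optimal to play $L_3$ forever, and $4\theta\ge\delta\Phi(\nu)/85\ge\delta\Psi/100$. The last assertion follows from the continuity of $u_3$. ▮

Players 1 and 2 are indifferent, so they can be given correct beliefs. Distinct states can also be given distinct profiles, as in Kim's formulation, by encoding $w$ in the play that follows the impossible opening $R_2$. Note that $\Psi(\pi,\alpha)\ge\Phi(\pi)>0$ whenever $\alpha<1$. Thus two states suffice for failure at every discount factor, however likely the true one is.

## 4 An approximate convergence result

We now show that no game does worse than Kim's, up to a constant. The main step is to approximate a forecast by a product distribution. Pinsker's inequality would give an error of order $\sqrt D$. The next lemma gives order $D$.

LEMMA 2. *Let $q_w$ be a random product distribution on a finite product set, and let $p=Eq_w$. There is a product distribution $q$ with*
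$$\|p-q\|\le4\,E\left[1-e^{-D(q_w\|p)}\right].$$

PROOF: Call the expectation $\eta$, and write $|\cdot|$ for the Euclidean norm. The vector $\psi_w=\sqrt{q_w}$ is a tensor product $\bigotimes_j\psi_{w,j}$ of unit vectors. Let $\rho=E[\psi_w\psi_w^{\top}]$.

By Jensen's inequality, $\langle\psi_w,\sqrt p\rangle\ge e^{-D(q_w\|p)/2}$. So the largest eigenvalue of $\rho$ is at least $1-\eta$, and
$$E[\psi_w^\top\rho\,\psi_w]=\operatorname{tr}\rho^2\ge(1-\eta)^2.$$
Let $\phi=\bigotimes_j\phi_j$ maximize $\phi^\top\rho\phi$ over tensor products of unit vectors, and call the maximum $1-\beta$. The display shows that $\beta\le2\eta$. We take $q(s)=\phi(s)^2$, which is a product distribution.

Split the $j$th factor space into the span of $\phi_j$ and its orthogonal complement. This gives an orthogonal decomposition
$$\psi_w=c_w\phi+\psi_w'+\psi_w'',$$
where $\psi_w'$ collects the terms with exactly one factor in a complement, and $\psi_w''$ those with at least two. We have $Ec_w^2=1-\beta$.

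The first-order condition in $\phi_j$ says that $\rho\phi=E[c_w\psi_w]$ is orthogonal to every vector obtained from $\phi$ by replacing $\phi_j$ with a vector orthogonal to it. Hence
$$E[c_w\psi_w']=0.\tag{3}$$

To bound $\psi_w''$, consider independent trials with success probabilities $1-\langle\psi_{w,j},\phi_j\rangle^2$. The probability of at least one success is $1-c_w^2$, and the probability of at least two is $|\psi_w''|^2$. Conditioning on the position of the first success shows that the second probability is at most the square of the first. So $|\psi_w''|\le1-c_w^2$. The vector $\zeta=E[c_w\psi_w'']$ therefore satisfies $|\zeta|\le\beta$, and it is orthogonal to $\phi$.

Expanding $p(s)=E\psi_w(s)^2$ and using (3), we get
$$p(s)\ge(1-\beta)q(s)+2\phi(s)\zeta(s).$$
Since $\sum_s\phi(s)\zeta(s)=0$, it follows that
$$\|p-q\|=\sum_s(q(s)-p(s))^+\le\beta+\sum_s|\phi(s)\zeta(s)|\le2\beta\le4\eta.$$
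▮

LEMMA 3. *Against any belief with prior $\nu$, the myopic rule gives player $i$ at least $v_i-4\omega_i\Phi(\nu)$.*

PROOF: Consider one period, with posterior $\nu$ and forecast $p$. Put
$$D_w=D(q_w\|p),\qquad r_w=\nu(w)^\epsilon,\qquad r_w'=\sum_sq_w(s)\left(\frac{\nu(w)q_w(s)}{p(s)}\right)^\epsilon\in[0,1].$$
Then $\Phi(\nu)=\int(1-r_w)\,d\nu$, and $E\Phi(\nu')=\int(1-r'_w)\,d\nu$ by (1). Jensen's inequality gives $r_w\le r_w'e^{-\epsilon D_w}$. Using $1-e^{-\epsilon D}\ge\epsilon(1-e^{-D})$, we obtain
$$(1-r_w)-\delta(1-r_w')=\epsilon(1-r_w')+r_w'-r_w\ge\epsilon(1-r_w')+\epsilon r_w'(1-e^{-D_w})\ge\epsilon(1-e^{-D_w}).$$
Integrate over $w$ and apply Lemma 2. Since $b_i(q)\ge v_i$ for every product distribution $q$,
$$\epsilon\,(v_i-b_i(p))\le4\omega_i\big(\Phi(\nu)-\delta E\Phi(\nu')\big).$$
Take expectations and sum over periods with weights $\delta^t$. The right side telescopes. ▮

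THEOREM 3. *Let $f$ be the actual profile. Suppose that $f_i$ is a best response to a belief with prior $\pi$, and that $m(f)\ll m(f_i,\pi)$. Let $\pi_t$ be the posterior after $h(t)$.*

*(i) For $m(f)$-almost every $h$, the limit $Z(h)=\lim_t\Phi(\pi_t)$ exists, and every limit point $\bar f$ of $f_{h(t)}$ satisfies*
$$\Gamma_i(\bar f)\le4\delta\omega_iZ(h).$$

*(ii) If the belief has a grain of truth $\alpha$, then $E_{m(f)}Z\le\Psi(\pi,\alpha)$.*

PROOF: Let $P=m(f_i,\pi)$. Whatever strategy player $i$ uses, his posteriors form a martingale under his belief. By concavity, $\Phi(\pi_t)$ is then a bounded supermartingale. In particular it converges $P$-almost surely, and hence $m(f)$-almost surely.

For (ii), a grain of truth gives $\alpha\,m(f)\le P$. Therefore $\alpha E_{m(f)}\pi_t\le E_P\pi_t=\pi$, and concavity yields
$$E_{m(f)}\Phi(\pi_t)\le\Phi(E_{m(f)}\pi_t)\le\Psi(\pi,\alpha).$$
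Bounded convergence proves (ii).

For (i), fix a path on which $\Phi(\pi_t)$ converges, all finite histories have positive probability, and the conclusion of Theorem 1 holds. Let $f_{h(t_k)}\to\bar f$. Under $P(\cdot\mid h(t_k))$, the probability of each finite continuation history converges to its $m(\bar f)$-probability. This has two consequences.

(a) Player $i$'s subjective continuation payoff $y_k$ at $h(t_k)$ converges to $u_i(\bar f)$. Since $f_i$ is a best response, $y_k$ is his optimal value there.

(b) At every continuation history of positive $m(\bar f)$-probability, his forecast converges to the distribution prescribed by $\bar f_{-i}$.

Let $\hat f$ be obtained from $\bar f$ as in Definition 1, and let $f_i'$ be any strategy. Let $\tau\le\infty$ be the first period in which player $i$ takes an action to which $\bar f_i$ gives probability zero. Write
$$U(\sigma)=\epsilon\sum_{t\le\sigma}\delta^tx_i(s_t)+\delta^{\sigma+1}v_i,$$
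and let $\hat E$ denote expectation under $(f_i',\hat f_{-i})$. Since he is minmaxed after $\tau$, we have $u_i(f_i',\hat f_{-i})\le\hat EU(\tau)$.

Fix $K$ and put $\sigma=\min\{\tau,K\}$. Starting from $h(t_k)$, let player $i$ follow $f_i'$ through period $\sigma$ of the continuation, and the myopic rule afterwards. Let $E_k$ denote expectation under this strategy and his belief. Lemma 3 and optional stopping give
$$y_k\ge E_kU(\sigma)-4\omega_iE_k\big[\delta^{\sigma+1}\Phi(\pi_{t_k+\sigma+1})\big]\ge E_kU(\sigma)-4\delta\omega_i\Phi(\pi_{t_k}).$$

Under $(f_i',\hat f_{-i})$, all moves through period $\sigma$ are almost surely made at histories of positive $m(\bar f)$-probability. By (b), the law of play through period $\sigma$ therefore converges, so $E_kU(\sigma)\to\hat EU(\sigma)$. Letting $k\to\infty$ and then $K\to\infty$, and using (a), we conclude that
$$u_i(\bar f)\ge u_i(f_i',\hat f_{-i})-4\delta\omega_iZ(h).$$
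▮

Since $\omega_3=8$ in Kim's game, Theorems 2 and 3 give the two bounds stated in the introduction.

If a belief is independent across opponents, Kuhn's theorem represents it by a single state. Then $Z=0$, and Theorem 3 is the limit-point form of KL's result. The theorem also covers the setting that motivated Kim's example: Bayesian equilibria with countably many correlated types, in which each player knows his own payoffs. Take the states to be the opponents' type profiles. Conditional on a player's type, the supermartingale property bounds the mean of $Z$ by $\Phi$ of his interim belief.

Three cases show how the bound behaves.

*Finite support.* With $N$ states, $Z$ and $\Psi$ are at most $1-N^{-\epsilon}\le\epsilon\ln N$. The uniform prior has $\Psi=1-N^{-\epsilon}$.

*Geometric weights.* Let $\pi(j)=2^{-j}$ for $j\ge1$, and let the true state be $k$. Then
$$1-k^{-\epsilon}\le\Psi\le1-(8k)^{-\epsilon}.$$
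For the lower bound, take $\nu$ uniform on $\{1,\dots,k\}$. For the upper bound, note that an admissible $\nu$ has $\nu(j)\le2^{k-j}$. Its entropy is at most its cross entropy against the weights $1/(2k)$ for $j\le k$ and $2^{k-j-1}$ for $j>k$, which is at most $\ln(8k)$. So here it is the rank of the true state that matters.

*Nonatomic mass.* For every $\delta$, $\Psi$ is at least the mass of the nonatomic part of $\pi$.

## 5 Patient players: An exact formula

Fix a game and a player $i$, and drop his index from $b,v,v^c,\omega$. For a prior $\pi$, let $v_\delta(\pi)$ be the infimum of his best-response payoff over all assignments of profiles to states. This is his minmax payoff against beliefs with weights $\pi$.

A *scheme* is a finitely supported random product distribution $q$ on $S_{-i}$. Its *mean* is $p=Eq$. Its *cost* is $ED(q\|p)$, the mutual information between $q$ and the actions. The least cost of a scheme with mean $p$ is Wyner's common information of $p$. Let $G(r)$ be the infimum of $Eb(p)$ over finite lotteries over schemes with expected cost at most $r$. Define
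$$V(\kappa):=\inf\left\{\int_0^\infty e^{-y}G(r(y))\,dy:\ r\ge0,\ \int_0^\infty r(y)\,dy\le\kappa\right\},\qquad V(\infty):=v^c.$$

The function $G$ is convex and nonincreasing. Lemma 2 gives $G(0)=v$ and $G(r)\ge v-4\omega r$, so $G$ is $4\omega$-Lipschitz. Schemes made of point masses show that $G(\ln|S_{-i}|)=v^c$. It follows that $V$ is nonincreasing and tends to $v^c$. Rescaling $r$ shows that $V$ is also $4\omega$-Lipschitz.

Put $\lambda=\ln(1/\delta)$, so that $\int_{\lambda t}^{\lambda(t+1)}e^{-y}dy=\epsilon\delta^t$, and define
$$\kappa(w):=\lambda\ln\frac1{\pi(w)}\in[0,\infty],\qquad J_\delta(\pi):=\int V(\kappa(w))\,d\pi(w).$$

THEOREM 4. *For every finite game and every player, $\sup_\pi|v_\delta(\pi)-J_\delta(\pi)|\to0$ as $\delta\to1$.*

So each state contributes an amount determined by its own weight. The proof uses two lemmas.

LEMMA 4. *Under any belief with $N$ states and any pure strategy of player $i$, the forecasts satisfy $\epsilon\sum_t\delta^tEb(p_t)\ge V(\lambda\ln N)$.*

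PROOF: At each history, the posterior and the distributions $q_w$ form a scheme with mean $p_t$. Its expected cost is the conditional mutual information $r_t=I(w;s_t\mid h(t))$. So $Eb(p_t)\ge G(r_t)$, and the chain rule gives $\sum_tr_t\le\ln N$. Take $r(y)=r_{\lfloor y/\lambda\rfloor}$ in the definition of $V$. ▮

LEMMA 5. *Fix $\kappa<\infty$. As $\delta\to1$, $v_\delta(\nu)\le V(\kappa)+o(1)$ uniformly over priors whose atoms all have mass at most $e^{-\kappa/\lambda}$.*

PROOF: Partition $W$ into finitely many cells of mass at most $e^{-\kappa/\lambda}$, and treat each cell as a state. Fix $\eta\in(0,1)$, and take $r(\cdot)$ within $\eta$ of the infimum defining $V(\kappa)$. Let $r_t$ be its average on $[\lambda t,\lambda(t+1))$. Then $\sum_tr_t\le\kappa/\lambda$. The weight $e^{-y}$ varies by the factor $\delta$ on each interval, so convexity gives
$$\epsilon\sum_t\delta^tG(r_t)\le V(\kappa)+\eta+\omega\epsilon.$$

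Let $T=\lceil\lambda^{-1}\ln(1/\eta)\rceil$. We choose the opponents' strategies at random. Independently for each $t<T$, draw a scheme, with mean $\bar p_t$, from a lottery with expected cost at most $r_t$ and $Eb(\bar p_t)\le G(r_t)+\eta$. Then draw $q_{t,w}$ from this scheme, independently for each $w$. In state $w$ the opponents play $q_{t,w}$ in period $t$, whatever the history. From period $T$ on they play a fixed profile.

Let $Q_w=\prod_{t<T}q_{t,w}$, $P=\sum_w\nu(w)Q_w$ and $Q=\prod_{t<T}\bar p_t$. The following estimate is the soft-covering argument of Wyner (1975), in the form given by Hou and Kramer (2013). Draw $w\sim\nu$ and $s\sim Q_w$. Conditional on the schemes, $w$, $Q_w$ and $s$, each $Q_{w'}(s)$ with $w'\ne w$ has mean $Q(s)$. Jensen's inequality therefore gives
$$E\,D(P\|Q)\le E\ln\left(1+e^{Y-\kappa/\lambda}\right),\qquad Y=\sum_{t<T}\ln\frac{q_{t,w}(s_t)}{\bar p_t(s_t)}.$$
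The terms of $Y$ are independent, and $EY\le\kappa/\lambda$. Each term has second moment at most $2|S_{-i}|$, because $\ln^2(q/p)\le\ln^2q+\ln^2p$ and $y\ln^2y\le1$ on $[0,1]$. Hence
$$E\,D(P\|Q)\le\ln2+\sqrt{2|S_{-i}|T}.$$

Let $p_t$ be the player's actual forecast. The chain rule and Pinsker's inequality give
$$\epsilon\sum_{t<T}\delta^tE\|p_t-\bar p_t\|\le\sqrt{\epsilon\,ED(P\|Q)/2},$$
which tends to zero uniformly in $\nu$. The myopic rule is optimal, and $\delta^T\le\eta$. So the best-response payoff, averaged over our random choice, is at most $V(\kappa)+(2+\omega)\eta+o(1)$. Some realization does at least as well, and $\eta$ is arbitrary. ▮

PROOF OF THEOREM 4: Fix $\eta>0$ and an integer $M\ge1$. Assign each state to the class $K(w)=\min\{\lfloor\kappa(w)/\eta\rfloor,M\}$.

*Lower bound.* Fix any belief with prior $\pi$, and let the player use the myopic rule. Let $p_t'$ be the forecast he would make if he also knew $K$. The chain rule gives $\sum_tED(p_t'\|p_t)\le\ln(M+1)$. By Pinsker's inequality, his payoff is at least
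$$\epsilon\sum_t\delta^tEb(p_t')-\omega\sqrt{\epsilon\ln(M+1)/2}.$$
A class $k<M$ has at most $e^{(k+1)\eta/\lambda}$ states. Conditional on that class, Lemma 4 bounds the first term below by $V((k+1)\eta)$. This is at least $V(\kappa(w))-4\omega\eta$ for every $w$ in the class. Conditional on class $M$, the first term is at least $v^c$. Hence
$$v_\delta(\pi)\ge J_\delta(\pi)-4\omega\eta-\big(V(M\eta)-v^c\big)-o(1).$$

*Upper bound.* If every opponent has only one action, there is nothing to prove. Otherwise let one opponent announce $K$ through his first $M$ actions. This changes payoffs by at most $\omega(1-\delta^M)=o(1)$.

The classes of probability below $e^{-\eta/\lambda}$ have total probability $o(1)$. In any other class $k$, the conditional prior has atoms of mass at most $e^{-(k-1)^+\eta/\lambda}$. By Lemma 5, the opponents can then hold the player to $V((k-1)^+\eta)+o(1)$. Hence
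$$v_\delta(\pi)\le J_\delta(\pi)+8\omega\eta+\big(V((M-1)\eta)-v^c\big)+o(1).$$

All the $o(1)$ terms are uniform in $\pi$. Take $\eta$ small and then $M$ large. ▮

Writing $J_{i,\delta}$ for the function of player $i$, we obtain a folk theorem for learning.

COROLLARY 1. *For every finite game and every $\eta>0$, the following hold for all $\delta$ close enough to 1.*

*(i) Under the hypotheses of Theorem 3, almost surely $u_i(f_{h(t)})\ge J_{i,\delta}(\pi_t)-\eta$ for all large $t$.*

*(ii) Let $\pi^1,\dots,\pi^n$ be priors, each with a designated atom. Let $y$ be a feasible payoff vector with $y_i\ge J_{i,\delta}(\pi^i)+\eta$ for all $i$. There are beliefs with these priors, whose designated atoms are the true states, and best responses to them, such that along the path the priors are never revised and all continuation payoffs are within $\eta$ of $y$.*

PROOF: For (i), the subjective continuation payoff is at least $v_\delta(\pi_t)$. Apply Theorems 1 and 4.

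For (ii), choose a cycle of pure profiles, with length bounded in terms of $\eta$ and the game, whose average payoff is within $\eta/4$ of $y$. For large $\delta$, all its continuation payoffs are within $\eta/2$ of $y$. By Theorem 4, choose for each $i$ an assignment of profiles to his states that holds him to $J_{i,\delta}(\pi^i)+\eta/4$.

The actual profile follows the cycle. After a first, unilateral deviation by $i$, his opponents play the profile assigned to his designated atom, and he best responds to his belief. Play after other deviations is arbitrary. In each of $i$'s states, the opponents follow the actual profile, except that after such a deviation by $i$ they play the profile assigned to that state. For large $\delta$, a deviation yields at most $J_{i,\delta}(\pi^i)+\eta/2\le y_i-\eta/2$. So following the cycle is optimal. ▮

Finally, we evaluate the formula in Kim's game.

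PROPOSITION 1. *For player 3 in Kim's game, $G(r)=\frac43(1-r/\ln2)^+$ and*
$$J_\delta(\pi)=\frac43\sum_w\pi(w)\,\delta^{\log_2(1/\pi(w))}.$$
*For every $\delta$, a prior on $N$ states has $v_\delta(\pi)\ge\frac43\delta^{\log_2N}$. Equality holds for the uniform prior when $N$ is a power of 2.*

PROOF: The independent minmax costs $0$ and yields $4/3$. A shared fair coin between $(L_1,L_2)$ and $(R_1,R_2)$ costs $\ln2$ and yields $0$. Lotteries over these two schemes attain the stated $G$. Since $b\ge0$, it remains to show that a scheme with mean $p$ and $u:=\frac34b(p)<1$ has cost $I\ge(1-u)\ln2$.

Put $a=p(L_1,L_2)$, $d=p(R_1,R_2)$, $z=1-a-d$ and $\mu=a-d$. By (2), $|\mu|\le u/3$ and $z\le4u/9$. Also $4ad=(1-z)^2-\mu^2$.

*Case 1: $z<2/7$.* By the chain rule, $I$ is at least $1-z$ times the mutual information between $q$ and $X_1$ conditional on $X_1=X_2$. The binary entropy of $(y,1-y)$, in bits, lies between $4y(1-y)$ and $2\sqrt{y(1-y)}$ (Topsøe, 2001). Therefore
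$$\frac I{\ln2}\ge\frac{4ad}{1-z}-2E\sqrt{q(L_1,L_2)\,q(R_1,R_2)}.$$
Since $q$ is a product distribution, the expression under the root equals $q(L_1,R_2)\,q(R_1,L_2)$. The subtracted term is thus at most $z$, and
$$\frac I{\ln2}\ge1-2z-\frac{\mu^2}{1-z}\ge1-2z-\frac7{45}u^2.$$
If $u\le5/7$, then $2z\le8u/9$ and $7u^2/45\le u/9$. If $u>5/7$, then $2z<4u/5$ and $7u^2/45<u/5$. In both cases $I/\ln2\ge1-u$.

*Case 2: $z\ge2/7$.* Let $X=(X_1+X_2)/2$ and $c=2\sqrt{ad}\le1-z$. Then
$$c^2-z^2=1-2z-\mu^2\ge1-u>0.$$
For some $\theta_0$, we can write $\Lambda(\theta):=\ln E_pe^{\theta X}=\ln(z+c\cosh(\theta+\theta_0))$. Since $c>z$,
$$\Lambda''(\theta)=\frac{c\,(c+z\cosh(\theta+\theta_0))}{(z+c\cosh(\theta+\theta_0))^2}\le\frac c{z+c}\le1-z\le\frac57.$$
So $\Lambda(\theta)\le\mu\theta+\frac5{14}\theta^2$. Optimizing the bound $D(q\|p)\ge\theta E_qX-\Lambda(\theta)$ over $\theta$ gives $D(q\|p)\ge0.7\,(E_qX-\mu)^2$. Moreover $(E_qX)^2\ge E_qX_1\,E_qX_2$, and the right side has mean $1-2z$. Hence
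$$I\ge0.7\,(1-2z-\mu^2)\ge(1-u)\ln2.$$

This proves the formula for $G$. The infimum defining $V$ is then attained by spending at rate $\ln2$ until the budget is exhausted, so $V(\kappa)=\frac43e^{-\kappa/\ln2}$. This gives $J_\delta$, and Lemma 4 gives the bound for $N$ states. When $N=2^T$ and the prior is uniform, the bound is attained by using the $T$ bits as successive coins and then playing the independent minmax. ▮

Thus Kim's device of one bit per period, followed by the independent minmax, is exactly the most severe use of $T$ fair bits. The exponential size of his belief is also necessary. By Theorem 1 and Proposition 1, a belief with $N$ states and a grain of truth can keep player 3 at Kim's payoff of $1/2$ only if $\log_2N\ge\ln(8/3)/\ln(1/\delta)$.

## 6 Concluding remark

Kim's example shows that correlation on belief can prevent convergence to Nash equilibrium. We have shown that the worst-case failure has order $\delta\Psi(\pi,\alpha)$, and that his three-player game already attains this order for all prior weights and all discount factors.

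Our bounds concern the gain from deviating from limit play, not the distance from that play to the set of exact equilibria. We have not tried to optimize the universal constants. As in KL and Kim, players optimize ex ante, so punishments need not be credible. Lemma 3 applies to credible punishments as well, but we do not know in which games the levels of Theorem 4 remain attainable when credibility is required.
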